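# Two Models from the Lasso Path: Sharp Oracle Inequalities for Well-Conditioned Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lasso is usually tuned by minimizing a criterion along its solution path, and the minimizer is variable enough that reporting several candidate models has been recommended. We ask how many models are needed, and how much prediction loss tuning must cost. We replace the model size in $C_p$ and generalized cross-validation by a smoothed count computed from the slacks in the optimality conditions. The resulting criterion picks two points on the path. With high probability, the mean squared prediction error of their average is at most that of the best point on the path plus $C\sigma^2\Delta\log^9(n+p)/n$. The leading constant is one, $\sigma$ is unknown, and the sample is not split.

We assume normal errors and a well-conditioned design of one of two kinds. The first is fixed, with $n-p\ge\log^2(n+p)$ and $\Delta=n/(n-p)$. The second is Gaussian, with bounded signal-to-noise ratio, $n\ge\log^3(n+p)$, a cap on the model size, and $\Delta=1$. The path is stopped at a penalty that vanishes relative to the noise level. For fixed designs the bound extends to the entire path if a fixed fraction of the coefficients are at most of noise size. We also show that no rule reporting a single point on the path has such a guarantee.

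**Keywords:** Aggregation; Conditional distribution; Degrees of freedom; Lasso; Oracle inequality

## 1. Introduction

The Lasso (Tibshirani 1996) reduces model building to the choice of a point on a solution path. That choice is made from the data and is therefore uncertain. Hu, Laber, Barker, and Stefanski (2019) measured the uncertainty by conditioning on the path. They showed that the tuning parameter chosen by an information criterion is then a monotone function of the residual variance, and they proposed reporting every model with appreciable conditional probability. In both of their examples, most of this probability fell on two models. Their sets describe what a criterion might select. The question behind them is whether a short list of models can be guaranteed to do as well as the best model on the path. We answer this question for well-conditioned designs, keeping their two ideas of conditioning on the solution and reporting more than one model.

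For ridge regression and other ordered linear smoothers, the cost of tuning is well understood. Kneip (1994) analyzed $C_p$ (Mallows 1973), and Bellec and Yang (2020) showed that a convex combination of the fits comes within $C\sigma^2$ of the best total squared error. The known guarantees for the Lasso with leading constant one are much weaker. On the same scale, the remainder for soft thresholding is $\sigma^2\sqrt p$ up to logarithms (Donoho and Johnstone 1995). Bellec and Zhang (2021) gave polynomial remainders for tuning by the unbiased risk estimate of Stein (1981). For Gaussian designs with $p$ proportional to $n$, generalized cross-validation (Golub, Heath, and Wahba 1979) is consistent (Bayati, Erdogdu, and Montanari 2013; Bellec 2023) and tunes the Lasso with remainder $o(n)$ (Miolane and Montanari 2021). Bellec (2016) posed the problem of mimicking the best Lasso fit without splitting the sample. For arbitrary designs, he obtained a remainder of order $\sigma^2k\log(ep/k)$, where $k$ is the size of that fit. Aggregation on held-out data has a logarithmic remainder and needs only two fits (Audibert 2007; Gaïffas and Lecué 2011), but it competes only with a path computed from part of the sample.

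We obtain leading constant one and remainder $C\sigma^2\Delta\log^9(n+p)$, relative to the smallest realized loss on the full-sample path. The assumptions are in Section 2, and the point at which the path is stopped is given in Section 3.2. When $\Delta$ is bounded, this is, to our knowledge, the first such inequality with a polylogarithmic remainder, even for orthogonal designs. The main obstacle is that the model size is too rough a function of the tuning parameter. We remove the roughness, at negligible cost in bias, by using the conditional distribution of the inactive correlations given the solution. Smoothed cross-validation (Hall, Marron, and Park 1992) serves a similar purpose in density estimation.

Section 2 describes the setting. Section 3 presents the criterion and its guarantees, and Section 4 gives two lower bounds. Section 5 discusses limitations. All proofs are in the Appendix.

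## 2. Penalized Linear Regression

Let $Y=X\beta_0+\epsilon$, where $X$ is $n\times p$ and $\epsilon\sim N(0,\sigma^2\mathrm{Id}_n)$ is independent of $X$. The columns $X_j$ are scaled to have length of order one. The Lasso is

$$\hat\beta(\lambda)=\operatorname*{argmin}_{b\in\mathbb R^p}\Big\{\tfrac12\|Y-Xb\|^2+\lambda\|b\|_1\Big\}.$$

Put $\Sigma=E(X^\top X)$, and define the loss

$$L(b)=(b-\beta_0)^\top\Sigma(b-\beta_0),\qquad L_\lambda=L\{\hat\beta(\lambda)\}.$$

Thus $L/n$ is the excess mean squared prediction error, in sample for a fixed design and out of sample for a random one. Write $N=n+p$ and $\ell=\log N$.

Fix $\kappa\ge2$. We assume that the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ and that one of the following holds.

**(F)** The design is fixed, $n-p\ge\ell^2$, and $\beta_0$ is arbitrary. Here $\hat\sigma^2$ is the least-squares residual sum of squares divided by $n-p$. We set $\bar k=p$ and $\Delta=n/(n-p)$.

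**(R)** The rows of $X$ are independent $N(0,\Sigma/n)$, $n\ge\ell^3$, and $\beta_0^\top\Sigma\beta_0\le\kappa n\sigma^2$. The analyst fixes a maximal model size $\bar k\in\{1,\dots,p\}$ with $\bar k\le(1-1/\kappa)n$ and $\bar k\log(ep/\bar k)\le\kappa n$. Here $\hat\sigma^2=\|Y\|^2/n$ serves as a rough scale, and $\Delta=1$.

Setting (R) allows $p\gg n$, and neither setting requires sparsity. Throughout, $C$ denotes a positive constant that depends only on $\kappa$ and may change from line to line. The procedure uses only $X$, $Y$, and $\bar k$.

In both settings the path is almost surely unique, continuous, and piecewise linear (Tibshirani 2013). At a given $\lambda$, let $S$ be the support of $\hat\beta(\lambda)$, $s$ its vector of signs, $I$ the complement of $S$, and $k=\widehat{df}_\lambda=|S|$. Define

$$r=Y-X\hat\beta(\lambda),\qquad\rho=\|r\|^2,\qquad c=X^\top r,\qquad d_j=\lambda-|c_j|.$$

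The optimality conditions say that $c_S=\lambda s$ and that the slacks $d_j$ are nonnegative.

## 3. Estimating the Loss Along the Solution Path

In this section, we first find the conditional distribution of the slacks. We then use it to estimate differences in loss and to choose among models.

### 3.1 Conditioning on the Solution

Let $h=\beta_0-\hat\beta(\lambda)$. Under (F), set

$$\omega=\hat\beta(\lambda),\qquad\mu=\Sigma h,\qquad\Gamma=\sigma^2\Sigma.$$

Under (R), set $\omega=(\hat\beta(\lambda),\rho)$ and

$$R=n\sigma^2+h^\top\Sigma h,\qquad A=\Sigma-\Sigma hh^\top\Sigma/R,\qquad\mu=\rho\,\Sigma h/R,\qquad\Gamma=\rho A/n.$$

In both cases, $\mu$ and $\Gamma$ are functions of $\omega$ that do not otherwise involve $\lambda$. Let $\varphi_\omega$ be the $N_p(\mu,\Gamma)$ density.

**Lemma 1.** Fix $\lambda>0$. On $\{1\le k\le\bar k\}$, the pair $(\omega,c_I)$ has density

$$J_\lambda(\omega)\,\varphi_\omega(c),\qquad c_S=\lambda s,\quad c_I\in(-\lambda,\lambda)^I,$$

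with respect to counting measure on $(S,s)$ and Lebesgue measure on the remaining coordinates. Moreover, $J_{\tilde\lambda}\ge J_\lambda/4$ whenever $\tilde\lambda\ge\lambda/2$.

For fixed designs, this density is due to Zhou (2014). Given $\omega$, the inactive correlations are normal and truncated to a cube, and the path acquires variables at the faces of that cube. The density is analytic inside the cube, so its values on the faces can be extrapolated very accurately from the interior.

### 3.2 Smoothed Degrees of Freedom

Let $P_K$ be the Legendre polynomial of degree $K=\lceil\ell\rceil$. Define

$$Q(u)=\tfrac12\{P_K(1-2u)+P_{K+1}(1-2u)\}\quad\text{for }0\le u\le1,\qquad Q(u)=0\quad\text{for }u>1.$$

Then $Q(0)=1$, $Q(1)=0$, $|Q|\le1$, and $|Q'|\le(K+1)^2$. Also, $Q$ is orthogonal on $[0,1]$ to all polynomials of degree less than $K$, so $-Q'$ is a high-order boundary kernel (compare Müller 1991). Let $w$ be the largest integer power of two not exceeding $\hat\sigma/\sqrt\ell$. The smoothed degrees of freedom are

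$$\widetilde{df}_\lambda=\sum_{j=1}^pQ(d_j/w).\tag{1}$$

Each active variable counts as one, and each nearly active variable receives a signed weight. The sum is continuous in $\lambda$ and requires no refitting.

The criterion $H$ and its target $T$ are

$$\begin{aligned}\text{(F):}\quad&H(\lambda)=\rho/\hat\sigma^2+2\widetilde{df}_\lambda,&&T(\lambda)=L_\lambda/\hat\sigma^2,\\ \text{(R):}\quad&H(\lambda)=n\log\rho-2n\log\max(n-\widetilde{df}_\lambda,1),&&T(\lambda)=n\log(n\sigma^2+L_\lambda).\end{aligned}$$

These are $C_p$ and generalized cross-validation with (1) in place of the model size. We use them on $\Lambda=[\lambda_-,\lambda_+]$, where

$$\lambda_-=\max\big[w,\ \sup\{\lambda:\widehat{df}_\lambda>\bar k\}\big],\qquad\lambda_+=\max\big[\lambda_-,\ \min(\|X^\top Y\|_\infty,\,n\hat\sigma)\big].$$

Thus the path is stopped when the model size first exceeds $\bar k$, or when the penalty falls to $w$, which is of order $\sigma/\sqrt\ell$.

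**Proposition 1.** Assume (F) or (R), and fix $\lambda>0$. With probability at least $1-CN^{-6}$, either $\lambda$ is not interior to $\Lambda$ or

$$|H'(\lambda)-T'(\lambda)|\le C\ell^{7/2}\sqrt{\Delta\,\widehat{df}_\lambda}\,/\sigma.$$

The path moves at a speed of order $\widehat{df}_\lambda^{1/2}$. Integration therefore gives a bound in terms of the distance $D(\lambda,\tilde\lambda)=\|\hat\beta(\lambda)-\hat\beta(\tilde\lambda)\|/\hat\sigma$.

**Theorem 1.** Assume (F) or (R). With probability at least $1-CN^{-2}$, for all $\lambda,\tilde\lambda\in\Lambda$,

$$\big|\{H(\lambda)-H(\tilde\lambda)\}-\{T(\lambda)-T(\tilde\lambda)\}\big|\le C\ell^4\sqrt\Delta\,\{1+D(\lambda,\tilde\lambda)\}.\tag{2}$$

*Remark 1.* Ordinary $C_p$ does not satisfy (2), even when $\sigma=1$ is known. Take $\Sigma=\mathrm{Id}$, $\beta_0=0$, $n=2p$, $\lambda=1$, and $\tilde\lambda=1+p^{-1/2}$. The two fits are within distance one. The increments of $\rho$ and $L_\lambda$ are sums of $p$ independent terms with variance $O(1/p)$. The increment of the model size, however, is binomial with standard deviation of order $p^{1/4}$.

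### 3.3 An Oracle Inequality for Two Models

Choose

$$\hat\lambda_1\in\operatorname*{argmin}_{\lambda\in\Lambda}H(\lambda),\qquad\hat\lambda_2\in\operatorname*{argmin}_{\lambda\in\Lambda}\big\{H(\lambda)-D(\lambda,\hat\lambda_1)^2/\ell\big\},$$

and set $\bar\beta=\{\hat\beta(\hat\lambda_1)+\hat\beta(\hat\lambda_2)\}/2$. The second model is rewarded for differing from the first. This step adapts the star and midpoint procedures of Audibert (2007) and Mendelson (2019).

**Theorem 2.** Assume (F) or (R), and let $L^*=\min_{\lambda\ge\lambda_-}L_\lambda$. With probability at least $1-CN^{-2}$, this minimum is attained in $\Lambda$, and

$$L(\bar\beta)\le L^*+C\sigma^2\Delta\ell^9-\frac1{8\kappa}\|\hat\beta(\hat\lambda_1)-\hat\beta(\hat\lambda_2)\|^2,\tag{3}$$

$$L_{\hat\lambda_1}\le L^*+C\sigma^2\Delta\ell^9+\frac C\ell\|\hat\beta(\hat\lambda_1)-\hat\beta(\hat\lambda_2)\|^2.\tag{4}$$

If the two fits are close, the first is nearly optimal by itself. If they are far apart, their average is better than every point on the stopped path. For fixed designs, a weak condition removes the stopping.

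**Corollary 1.** Assume (F), and suppose that $|\beta_{0j}|\le\kappa\sigma$ for at least $p/\kappa$ indices $j$. Then, with probability at least $1-CN^{-2}$, inequalities (3) and (4) hold with $\min_{\lambda\ge0}L_\lambda$ in place of $L^*$.

### 3.4 Candidate Sets

Theorem 1 also gives a set of models for expert review that covers the loss-minimizing model. Define

$$\hat{\mathcal C}=\big\{\lambda\in\Lambda:H(\lambda)-H(\hat\lambda_1)\le\ell^5\sqrt\Delta\,[1+D(\lambda,\hat\lambda_1)]\big\}.$$

**Corollary 2.** Assume (F) or (R). With probability at least $1-CN^{-2}$, the following hold for every minimizer $\lambda^*$ of $L_\lambda$ over $\Lambda$.

(a) $\lambda^*\in\hat{\mathcal C}$.

(b) Suppose that $L_\lambda-L^*\ge\kappa^{-1}\|\hat\beta(\lambda)-\hat\beta(\lambda^*)\|^2-\kappa\sigma^2\ell^8$ on $\Lambda$. Then every $\lambda\in\hat{\mathcal C}$, including $\hat\lambda_1$, satisfies

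$$L_\lambda\le L^*+C\sigma^2\Delta\ell^{10},\qquad\widehat{df}_{\max(\lambda,\lambda^*)}^{\,1/2}\,|\lambda-\lambda^*|\le C\sigma\ell^5\sqrt\Delta.$$

Under the growth condition in (b), with $\Delta$ bounded and model sizes of order $p$, the best tuning parameter is thus located to within $\sigma p^{-1/2}$ up to logarithms.

## 4. Lower Bounds

In this section, we show that two features of the results are necessary. The first is the second model. Selection is known to be inferior to averaging for general dictionaries (see the discussion in Bellec 2016), and this remains true on a Lasso path.

**Proposition 2.** There are absolute constants $\kappa$ and $\pi_0>0$ with the following property. For every large even $p$, there is a design satisfying (F), with $n=2p$ and $\sigma=1$, such that every data-driven $\hat\lambda\in[0,\infty]$ has

$$\Pr\Big(L_{\hat\lambda}\ge\min_{\lambda\ge0}L_\lambda+\sqrt p\Big)\ge\pi_0$$

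for some $\beta_0$ with at least $p/2$ zero entries.

Corollary 1 applies to these problems. Two models therefore achieve a remainder of order $\log^9p$ where one model cannot improve on $\sqrt p$.

The second feature is the factor $\sqrt\Delta$ in (2). It comes from the residual variance, the source of variability isolated by Hu et al. (2019).

**Proposition 3.** Take any design satisfying (F) with $p\ge C$, and any estimator $\hat\delta$ of $\delta=L_{\lambda_-}-L_{\lambda_+}$. For some $(\beta_0,\sigma)$,

$$\Pr\Big[|\hat\delta-\delta|\ge C^{-1}\sigma^2\sqrt\Delta\,\{1+D(\lambda_-,\lambda_+)\}\Big]\ge C^{-1}.$$

Hence, under (F), the multiplier $\ell^4\sqrt\Delta$ in (2) is optimal up to the power of $\ell$.

## 5. Conclusion

For the designs considered here, with $\Delta$ bounded, tuning the Lasso costs no more than estimating a polylogarithmic number of parameters, provided that two models may be reported and averaged. The information needed is in the slacks, which are computed along with the path.

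The results concern rates. We have not optimized the powers of $\ell$, tracked the constants, or studied the method numerically. The proofs use normality and bounded conditioning. They do not cover penalties below $\lambda_-$ except through Corollary 1. Proposition 3 concerns the estimation of loss differences, and we do not know whether the factor $\Delta$ in (3) is optimal.

## Appendix: Proofs and Technical Details

Except in the proof of Proposition 3, we rescale so that $\sigma=1$. We may assume that $N$ exceeds any given constant depending on $\kappa$, because otherwise the probability bounds are vacuous. "With high probability" (w.h.p.) means outside an event of probability at most $CN^{-6}$. Statements at a fixed $\lambda$ are made on the event $\{1\le k\le\bar k\}$.

Write $G=X^\top X$ and $x=G_{SS}^{-1}s$. Between knots of the path, the derivatives in $\lambda$ are

$$\hat\beta_S'=-x,\qquad c'=G_{\cdot S}x,\qquad\rho'=2c_S^\top x,\qquad L_\lambda'=2(\Sigma h)_S^\top x.\tag{A.1}$$

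We also define $\xi=\Gamma^{-1}(c-\mu)$ and $\gamma=\Gamma_{\cdot S}\Gamma_{SS}^{-1}s$. Then $\gamma$ is a function of $\omega$, $\gamma_S=s$, and $\xi^\top\gamma=(c-\mu)_S^\top\Gamma_{SS}^{-1}s$.

### A.1 The Conditional Distribution

*Proof of Lemma 1.* Under (F), we have $X^\top Y=\Sigma\hat\beta+c\sim N(\Sigma\beta_0,\Sigma)$. For given $(S,s)$, the affine map $(\hat\beta_S,c_I)\mapsto X^\top Y$ has determinant $\det\Sigma_{SS}$. The claim follows with $J_\lambda=\det\Sigma_{SS}$.

Under (R), fix $S$. For a deterministic $b$ supported on $S$, define $r,\rho,c,h,R,A$ with $b$ in place of $\hat\beta$. Then $r\sim N(0,(R/n)\mathrm{Id})$ and $X=r(\Sigma h/R)^\top+X^\circ$, where $X^\circ$ is independent of $r$ and has independent $N(0,A/n)$ rows. Put

$$W=G-cc^\top/\rho=X^{\circ\top}(\mathrm{Id}-rr^\top/\rho)X^\circ.$$

Given $\rho$, the vector $c$ is $N(\mu,\Gamma)$, and $W$ is independently Wishart$(n-1,A/n)$. Denote the law of $W$ by $\mathcal W_b$ and the density of $\rho$ by $f_b$.

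For $u\in\mathbb R^S$, let $b_S(u)=G_{SS}^{-1}(X_S^\top Y-u)$, which solves $c_S=u$. Integrate a test function of $(u,b(u),X,Y)$ over $u$, substitute $du=\det G_{SS}\,db_S$, and take expectations. This shows that, for almost every $u$, the variables $(b_S,\rho,c_I,W)$ evaluated at $b=b(u)$ have law

$$f_b(\rho)\,\varphi_\omega(u,c_I)\,\det W_{SS}\,(1+u^\top W_{SS}^{-1}u/\rho)\;db_S\,d\rho\,dc_I\,\mathcal W_b(dW).\tag{A.2}$$

Integrals of continuous, compactly supported test functions are continuous in $u$ under both the true law and (A.2). Hence (A.2) holds for every $u$.

Take $u=\lambda s$. The Lasso has signed support $(S,s)$ exactly when $b_S(u)$ has signs $s$ and $\|c_I\|_\infty\le\lambda$. Integrating out $W$ gives the stated density. The function $J_\lambda$ is affine in $\lambda^2$ with nonnegative coefficients, which gives the last claim. ∎

In particular, a fixed $\lambda$ is almost surely not a knot.

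**Lemma A.1.** There is a constant $C_0=C_0(\kappa)$ and an event $\mathcal E$ of high probability on which the following hold.

(a) $C^{-1}\le\hat\sigma\le C$ and $\max_j\|X_j\|\le C$. Under (F), $|\hat\sigma^2-1|\le C\sqrt{\ell/(n-p)}$.

(b) For all $\lambda$ with $1\le k\le\bar k$, the eigenvalues of $G_{SS}$ and $\Gamma$ lie in $[1/C_0,C_0]$, and

$$\|(c-\mu)_S\|\le C\sqrt{k\ell},\qquad|\xi^\top\gamma|\le Ck\sqrt\ell.$$

Under (R), $\rho/n$ and $R/n$ lie in $[C^{-1},C]$.

In addition, for each fixed $\lambda$, we have $\|\xi_I\|_\infty\le C_0\sqrt\ell$ w.h.p.

*Proof.* Under (F), $c-\mu=X^\top\epsilon$ and $\xi\sim N(0,\Sigma^{-1})$, so normal and chi-square tail bounds suffice.

Under (R), fix a set $S$ of size $k\le\bar k$. Write $(Y,X_S)=n^{-1/2}Z\,\Xi^{1/2}$, where $\Xi$ is the expected Gram matrix and $Z$ is an $n\times(k+1)$ standard normal matrix. We use two facts.

* With probability at least $1-2e^{-t^2/2}$, all singular values of $Z$ are within $\sqrt{k+1}+t$ of $\sqrt n$ (Davidson and Szarek 2001, Theorem II.13).
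* The smallest singular value is below $\varepsilon\sqrt n$ with probability at most $\{e\varepsilon n/(n-k)\}^{n-k}$ (Halko, Martinsson, and Tropp 2011, Proposition A.3).

Take $t^2=2k\log(ep/k)+14\ell$, and take $\varepsilon=\varepsilon(\kappa)$ small. There are at most $(ep/k)^k$ sets of size $k$ and at most $e^{\kappa n}$ sets in all, while $n-k\ge n/\kappa$. So w.h.p., for all such $S$,

$$Z^\top Z/n\succeq\varepsilon^2\,\mathrm{Id},\qquad\|Z^\top Z/n-\mathrm{Id}\|_{\rm op}\le\delta_k:=C\min(1,\sqrt{k\ell/n}).$$

This gives (a), the bounds on $G_{SS}$, and $C^{-1}\le\rho/R\le C$. Because $R\ge n$ and $\rho\le\|Y\|^2\le Cn$, both $R$ and $\rho$ are of order $n$. The identity $A^{-1}=\Sigma^{-1}+hh^\top/n$ then bounds the eigenvalues of $\Gamma$. Finally,

$$\|c_S-(\Sigma h)_S\|\le\delta_k\sqrt{\kappa R},\qquad|\rho/R-1|\le\delta_k,\qquad\|\Sigma h\|\le\sqrt{\kappa R},$$

which give the rest of (b).

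For the last claim, use $A^{-1}\Sigma h/R=h/n$ and $\rho-h^\top c=\epsilon^\top r$. For $j\in I$, these yield

$$\xi_j=(n/\rho)\,N_j^\top r,\qquad N_j=(X\Sigma^{-1})_j-\beta_{0j}\epsilon/n.$$

The vector $N_j$ is uncorrelated with $(Y,X_{-j})$, and hence independent of it. Its entries are independent centered normals with variance at most $C/n$. When $j\in I$, $r$ equals the residual $r^{(j)}$ of the Lasso fitted without column $j$, which is a function of $(Y,X_{-j})$. W.h.p., $|N_j^\top r^{(j)}|\le C\sqrt{\ell/n}\,\|r^{(j)}\|$ for all $j$, and the claim follows. ∎

### A.2 Concentration Near the Faces of the Cube

On $\mathcal E$, the bandwidth $w$ takes one of at most $C$ deterministic values, each in $[C^{-1}\ell^{-1/2},C\ell^{-1/2}]$. By a union bound, we may treat $w$ as deterministic in Sections A.2 and A.3. Fix $\lambda\ge w$ and $\iota\in\{0,1\}$. For $j\in I$, put

$$z_j=\operatorname{sign}(c_j),\qquad\eta_j=z_j\xi_j,\qquad v_j=(\Gamma^{-1})_{jj},\qquad\alpha_j=1-\iota z_j\gamma_j,$$

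where $\operatorname{sign}(0)=1$. Let $\mathcal B=\{j\in I:d_j<w\}$ and $B=|\mathcal B|$.

The next lemma is the main step. Its proof changes the tuning parameter while holding the solution fixed.

**Lemma A.2.** Let $g(d,\eta,v)$ be smooth on $[0,w]\times\mathbb R^2$, with $g=\iota$ at $d=0$ and $g=0$ at $d=w$. Suppose that, for some $M\ge1$,

$$|g|+|\partial_\eta g|+w|\partial_dg|\le M\qquad\text{whenever }|\eta|\le C_0\sqrt\ell\text{ and }0\le v\le C_0.$$

Define $\mathcal Ag=\eta g+\partial_dg-v\,\partial_\eta g$ and

$$U=\iota\,\xi^\top\gamma+\sum_{j\in\mathcal B}\alpha_j\,\mathcal Ag(d_j,\eta_j,v_j).$$

There is $\theta_0=\theta_0(\kappa)>0$ such that, for each $\theta\in(0,\theta_0]$, w.h.p.

$$|U|\le\frac{CM}w\Big\{\frac{\ell\sqrt k}\theta+\frac{\theta(B+k)}{\sqrt k}\Big\}.$$

The constant $C$ does not depend on $\theta$.

*Proof.* Fix $k$. Let $\Omega_k$ be the set of $\omega$ with model size $k$ for which the eigenvalues of $\Gamma$ lie in $[1/C_0,C_0]$. For $\omega\in\Omega_k$, define the convex set

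$$\mathcal D_\omega=\{c_I\in(-\lambda,\lambda)^I:\|\xi_I\|_\infty\le C_0\sqrt\ell\}.$$

Extend $g$ by zero to $d>w$, and write $g_j=g(d_j,\eta_j,v_j)$. Define a vector field on $\mathcal D_\omega$ by

$$V_S=\iota s,\qquad V_j=\iota\gamma_j+z_j\alpha_jg_j\quad(j\in I).$$

It is continuous and piecewise smooth, because $\lambda\ge w$ forces $g_j=0$ at $c_j=0$. Let $\nabla V=\partial V_I/\partial c_I$. Its $(j,i)$ entry is

$$\alpha_j\{-\partial_dg_j\,1_{i=j}+\partial_\eta g_j\,(\Gamma^{-1})_{ji}\}.$$

Hence $U=\xi^\top V-\operatorname{tr}\nabla V$ almost everywhere. Since $\|\gamma\|\le C\sqrt k$, we have $|\alpha_j|\le C\sqrt k$ and $\sum_{j\in\mathcal B}\alpha_j^2\le C(B+k)$. Therefore

$$\|\nabla V\|_{\rm op}\le CM\sqrt k/w,\qquad\|V\|^2+\|\nabla V\|_F^2\le C(M/w)^2(B+k).\tag{A.3}$$

Let $t=\pm\theta w/(M\sqrt k)$ and $\tilde\lambda=\lambda+\iota t$. For $\theta_0$ small, $|t|\le\lambda/8$ and $\|t\nabla V\|_{\rm op}\le1/2$. By convexity of $\mathcal D_\omega$, the map $c\mapsto c+tV$ is injective.

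This map sends $c_S=\lambda s$ to $\tilde\lambda s$. For $j\in I$,

$$z_j(c_j+tV_j)=\tilde\lambda-d_j+t\alpha_j(g_j-\iota).$$

Because $|g_j-\iota|\le Md_j/w$, the last term is at most $d_j/2$ in absolute value when $\theta_0$ is small. Since $0<d_j\le\lambda$ and $\tilde\lambda>3\lambda/4$, the image of $\mathcal D_\omega$ lies in $(-\tilde\lambda,\tilde\lambda)^I$.

The density in Lemma 1 at $\tilde\lambda$ has total mass at most one. Changing variables gives

$$1\ge\frac14\int_{\Omega_k}\int_{\mathcal D_\omega}J_\lambda(\omega)\,\varphi_\omega(c+tV)\det(\mathrm{Id}+t\nabla V)\,dc_I\,d\omega.$$

Now $\varphi_\omega(c+tV)=\varphi_\omega(c)\exp(-t\xi^\top V-t^2V^\top\Gamma^{-1}V/2)$. Also, the power series of the logarithm gives $\log\det(\mathrm{Id}+F)\ge\operatorname{tr}F-\|F\|_F^2$ whenever $\|F\|_{\rm op}\le1/2$. With (A.3), we obtain

$$E\Big[1\{\omega\in\Omega_k,\ c_I\in\mathcal D_\omega\}\exp\{-tU-C\theta^2(B+k)/k\}\Big]\le4.$$

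By Markov's inequality, the probability that the indicator is one and the exponent exceeds $7\ell$ is at most $4N^{-7}$. Sum over both signs of $t$ and over $k\le p$, and apply Lemma A.1 to remove the indicator. ∎

**Lemma A.3.** W.h.p., $B\le Ck\ell$.

*Proof.* Let $\chi=1+C_0w\sqrt\ell\le C$. Apply Lemma A.2 with $\iota=1$, $M=C$, and

$$g=\frac{e^{\chi(1-d/w)}-1}{e^\chi-1}.$$

For $|\eta|\le C_0\sqrt\ell$, we have $-w\mathcal Ag\in[C^{-1},C]$. Since $w|\xi^\top\gamma|\le Ck$ and $\sum_{j\in\mathcal B}|\gamma_j|\le C\sqrt{Bk}$,

$$C^{-1}B-C\sqrt{Bk}-Ck\le-wU\le C\ell\sqrt k/\theta+C\theta(B+k).$$

Taking $\theta$ to be a small constant gives $B\le C(k+\ell\sqrt k)$. ∎

**Lemma A.4.** Let $\psi$ be smooth on $[0,w]$, with $|\psi|\le M/w$ for some $M\ge1$. Suppose that $\int_0^w\psi f=\iota f(0)$ for every polynomial $f$ of degree less than $K$. Then w.h.p.

$$\Big|\iota\,\xi^\top\gamma-\sum_{j\in\mathcal B}\alpha_j\psi(d_j)\Big|\le CM\ell^{3/2}\sqrt k.$$

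*Proof.* Let $|\eta|\le C_0\sqrt\ell$ and $0\le v\le C_0$. Put $\phi(u)=\exp(\eta u-vu^2/2)$ and

$$g^0(d,\eta,v)=\int_d^w\psi(u)\,\phi(u-d)\,du.$$

Differentiation shows that $\mathcal Ag^0=-\psi$. Since $|\eta|w\le C$, we have $|g^0|+|\partial_\eta g^0|+w|\partial_dg^0|\le CM$.

It remains to correct the value at $d=0$. Let $\varepsilon(\eta,v)=g^0(0,\eta,v)-\iota$. The functions $\phi(u)$ and $u\phi(u)$ are bounded by $e^{C\sqrt\ell}$ on the complex unit disc. By Cauchy's estimate, each differs on $[0,w]$ from its Taylor polynomial of degree $K-1$ by at most $2e^{C\sqrt\ell}w^K\le N^{-3}$. The moment condition then gives $|\varepsilon|+|\partial_\eta\varepsilon|\le2MN^{-3}$.

Thus $g=g^0-(1-d/w)\varepsilon$ satisfies the conditions of Lemma A.2 with $CM$ in place of $M$, and $|\mathcal Ag+\psi|\le CM\sqrt\ell\,N^{-3}$. Since $\sum_j|\alpha_j|\le CN$, the result follows from Lemma A.2 with $\theta=\theta_0$ and Lemma A.3. ∎

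Write $q(d)=Q(d/w)$. By orthogonality and integration by parts, Lemma A.4 applies to $\psi=-q'$ with $\iota=1$. It also applies to $\psi(d)=d\,q'(d)/w$ and to $\psi=q/w$ with $\iota=0$. We may take $M=(K+1)^2$ in the first two cases and $M=1$ in the third. Hence, w.h.p.,

$$\Big|\xi^\top\gamma+\sum_{j\in\mathcal B}(1-z_j\gamma_j)q'(d_j)\Big|\le C\ell^{7/2}\sqrt k,\tag{A.4}$$

$$\Big|\sum_{j\in\mathcal B}d_jq'(d_j)\Big|\le Cw\ell^{7/2}\sqrt k,\qquad|\widetilde{df}_\lambda-k|\le C\ell\sqrt k.\tag{A.5}$$

### A.3 The Slope of the Criterion

**Lemma A.5.** Assume (R), and let $W=G-cc^\top/\rho$. Let $u\in\mathbb R^S$ and $y\in\mathbb R^I$ be functions of $(\omega,c)$. Then w.h.p.

$$\Big|u^\top W_{SS}^{-1}s-\frac n{n-k}u^\top A_{SS}^{-1}s\Big|\le C\sqrt\ell\,\|u\|,\qquad\big|y^\top(W_{IS}W_{SS}^{-1}s-\gamma_I)\big|\le C\sqrt\ell\,\|y\|.$$

*Proof.* Condition on $(\omega,c)$. By Lemma A.1, we may assume that $A$ has eigenvalues in $[C^{-1},C]$. Let $\Pi$ be the Wishart$(n-1,A/n)$ law reweighted by $\det W_{SS}$. Under $\Pi$, $W_{SS}$ is Wishart$(n+1,A_{SS}/n)$, and the law of $W_{IS}$ given $W_{SS}$ is unchanged. Standard Wishart identities (Muirhead 1982, Section 3.2) give, for each fixed $f\ne0$,

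$$\frac{n\,f^\top A_{SS}^{-1}f}{f^\top W_{SS}^{-1}f}\sim\chi^2_{n+2-k}.$$

They also show that, given $W_{SS}$, the vector $W_{IS}W_{SS}^{-1}s$ is normal with mean $\gamma_I$ and covariance

$$n^{-1}(s^\top W_{SS}^{-1}s)(A_{II}-A_{IS}A_{SS}^{-1}A_{SI}).$$

Apply chi-square tail bounds with $f=s$ and $f=u/\|u\|\pm s/\|s\|$, polarize, and apply a normal tail bound. Since $n-k\ge n/\kappa$ and $\|s\|^2\le n$, both inequalities hold outside a set of $\Pi$-probability $CN^{-12}$.

By (A.2), the true conditional law of $W$ has a density with respect to $\Pi$ proportional to $1+\lambda^2s^\top W_{SS}^{-1}s/\rho$. This has the form $1+a/\chi^2_{n+2-k}$ with $a\ge0$. After normalization, its second moment is bounded uniformly in $a$. The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Proposition 1.* Active variables have $d_j=0$ near $\lambda$, so $\widetilde{df}{}'=\sum_{j\in\mathcal B}q'(d_j)d_j'$ almost surely.

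Under (F), (A.1) gives $d_j'=1-z_j\gamma_j$ and $\rho'-L_\lambda'=2\xi^\top\gamma$. Thus

$$H'-T'=2(\xi^\top\gamma+\widetilde{df}{}')+2(\hat\sigma^{-2}-1)\,\xi^\top\gamma.$$

The first term is bounded by (A.4). By Lemma A.1, the second is at most $C\ell k/\sqrt{n-p}\le C\ell\sqrt{\Delta k}$ in absolute value.

Under (R), let $\zeta=(1+\lambda^2s^\top W_{SS}^{-1}s/\rho)^{-1}\in(0,1]$ and $\gamma^W=W_{\cdot S}W_{SS}^{-1}s$. Since $G=W+cc^\top/\rho$, we have $x=\zeta W_{SS}^{-1}s$ and $c'=\zeta\gamma^W+(1-\zeta)c/\lambda$. Therefore

$$d_j'=\zeta(1-z_j\gamma_j)-\zeta z_j(\gamma_j^W-\gamma_j)+(1-\zeta)d_j/\lambda.$$

Multiply by $q'(d_j)$ and sum over $\mathcal B$. The first sum is controlled by (A.4), and the third by (A.5) and $\lambda\ge w$. For the second, use Lemma A.5 with $y_j=z_jq'(d_j)1_{j\in\mathcal B}$, for which $\|y\|\le C\ell^{5/2}\sqrt B\le C\ell^3\sqrt k$. This gives

$$\widetilde{df}{}'=-\zeta\,\xi^\top\gamma+O(\ell^{7/2}\sqrt k).$$

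By (A.5) and $n\ge\ell^3$, we have $n-\widetilde{df}\ge n/(2\kappa)$. Hence (A.1) gives

$$H'-T'=\frac{2n}\rho(c-\mu)_S^\top x+\frac{2n\,\widetilde{df}{}'}{n-\widetilde{df}}.$$

By Lemma A.5 with $u=(c-\mu)_S$, the first term equals

$$\frac{2n\zeta}{n-k}\,\xi^\top\gamma+O(\ell\sqrt k).$$

By (A.5) and $|\xi^\top\gamma|\le Ck\sqrt\ell$, the second term equals

$$-\frac{2n\zeta}{n-k}\,\xi^\top\gamma+O(\ell^{7/2}\sqrt k).$$

The leading terms cancel. ∎

### A.4 Uniform Bounds and Oracle Inequalities

**Lemma A.6.** On $\mathcal E$, for all $\lambda<\tilde\lambda$ in $\Lambda$,

$$\int_\lambda^{\tilde\lambda}\widehat{df}_t^{\,1/2}dt\le C\sqrt\ell\,D(\lambda,\tilde\lambda),\qquad\widehat{df}_{\tilde\lambda}^{\,1/2}(\tilde\lambda-\lambda)\le C\,D(\lambda,\tilde\lambda).$$

*Proof.* Let $(b,c)$ and $(\tilde b,\tilde c)$ be the solutions and correlations at the two points. Let $\tilde S$ be the support of $\tilde b$, and put $u=\|b-\tilde b\|$. Lemma A.1 gives $\|X(b-\tilde b)\|\le Cu$ and hence $\|(\tilde c-c)_{\tilde S}\|\le Cu$. Since $|\tilde c_j-c_j|\ge\tilde\lambda-\lambda$ on $\tilde S$, the second claim follows.

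Let $F_t$ be the Lasso objective at penalty $t$, and let $f(t)=\min F_t$. Then $f'(t)=\|\hat\beta(t)\|_1$, and $-f''(t)=s^\top G_{SS}^{-1}s\ge\widehat{df}_t/C_0$ almost everywhere. Integration by parts gives

$$-\int_\lambda^{\tilde\lambda}(t-\lambda)f''(t)\,dt=F_\lambda(\tilde b)-F_\lambda(b)=\tfrac12\|X(b-\tilde b)\|^2+\sum_{j\in\tilde S}(\lambda|\tilde b_j|-c_j\tilde b_j).$$

The $j$th term vanishes if $b_j\tilde b_j>0$. Otherwise $|\tilde b_j|\le|\tilde b_j-b_j|$, and the term is at most $|\tilde b_j-b_j|\,|\tilde c_j-c_j|$. Consequently,

$$\int_\lambda^{\tilde\lambda}(t-\lambda)\,\widehat{df}_t\,dt\le Cu^2.$$

Since $\widehat{df}_t\ge1$ in the interior of $\Lambda$, this implies $\tilde\lambda-\lambda\le Cu$. The range $t-\lambda\le u/\sqrt p$ contributes at most $u$ to $\int\widehat{df}_t^{\,1/2}dt$. By the Cauchy–Schwarz inequality, the remaining range contributes at most $\{Cu^2\log(C\sqrt p)\}^{1/2}$. ∎

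*Proof of Theorem 1.* On $\mathcal E$, the interior of $\Lambda$ lies in $(0,Cn]$. Let $\mathcal Z$ be the set of $\lambda\in(0,Cn]$ at which the conclusion of Proposition 1 fails. By Fubini's theorem, its expected length is at most $CN^{-5}$. So its length is at most $N^{-3}$ with probability at least $1-CN^{-2}$.

On $\mathcal E$, almost everywhere in $\Lambda$, we have the crude bounds

$$|c_j'|\le C\sqrt n,\qquad|\widetilde{df}{}'|\le C\ell^{5/2}p\sqrt n,\qquad|(c-\mu)_S^\top x|\le Cn\sqrt\ell.$$

They imply $|H'-T'|\le CN^3$. The function $H-T$ is absolutely continuous, and $\mathcal Z$ contributes at most $C$ to the integral of its derivative. Outside $\mathcal Z$, apply Proposition 1 and Lemma A.6. ∎

*Proof of Theorem 2.* Work on the intersection of $\mathcal E$ and the event (2). The loss is constant for $\lambda\ge\|X^\top Y\|_\infty$. Under (R), $\|X^\top Y\|_\infty\le C\sqrt n\le n\hat\sigma$. Under (F), for $n\hat\sigma<\lambda<\|X^\top Y\|_\infty$ between knots,

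$$L_\lambda'/2=\lambda s^\top x-\xi^\top\gamma\ge k(\lambda/\kappa-C\sqrt\ell)>0.$$

Hence $L^*$ is attained at some $\lambda^*\in\Lambda$. Because $\hat\sigma\le C$ and, under (R), $R\le Cn$,

$$0\le L_\lambda-L^*\le C\{T(\lambda)-T(\lambda^*)\}\qquad(\lambda\in\Lambda).\tag{A.6}$$

Let $a=C\ell^4\sqrt\Delta\ge1$ be the multiplier in (2). Put $\hat D=D(\hat\lambda_1,\hat\lambda_2)$, $D_*=D(\hat\lambda_1,\lambda^*)$, and $t_i=T(\hat\lambda_i)-T(\lambda^*)\ge0$. Comparing each $\hat\lambda_i$ with $\lambda^*$ in its defining problem, and using (2), gives

$$t_1\le a(1+D_*),\qquad t_2\le(\hat D^2-D_*^2)/\ell+a(1+\hat D+D_*).$$

If $\hat D+D_*\ge1$, then $t_2\ge0$ forces $D_*\le\hat D+2a\ell$. Otherwise this inequality is trivial. Therefore

$$t_1+t_2\le\hat D^2/\ell+3a\hat D+6a^2\ell\le2\hat D^2/\ell+9a^2\ell.$$

With (A.6), this proves (4). By the parallelogram identity,

$$L(\bar\beta)\le\tfrac12(L_{\hat\lambda_1}+L_{\hat\lambda_2})-\frac{\hat\sigma^2\hat D^2}{4\kappa}\le L^*+Ca^2\ell+\Big(\frac C\ell-\frac1{4\kappa}\Big)\hat\sigma^2\hat D^2.$$

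For large $N$, we have $C/\ell\le1/(8\kappa)$, which proves (3). ∎

*Proof of Corollary 1.* Here $\lambda_-=w$. Since $\hat\beta(0)-\hat\beta(\lambda)=\Sigma^{-1}c$,

$$|L_\lambda^{1/2}-L_0^{1/2}|\le\lambda\sqrt{\kappa p},\qquad L_0\sim\chi^2_p.$$

If $p\le\ell^2$, then $L^*\le L_w\le C\ell^2$ w.h.p., and the remainder absorbs $L^*$. If $p>\ell^2$, then $\min_{\lambda\le w}L_\lambda\ge p(1-C\ell^{-1/2})$ w.h.p. It therefore suffices to find a constant $\lambda>0$ for which $L_\lambda\le p(1-C^{-1})$ w.h.p.

Fix $\lambda\in(0,1]$. The model size is unbiased for the degrees of freedom (Zou, Hastie, and Tibshirani 2007), so Stein's formula gives

$$EL_\lambda=E(c^\top\Sigma^{-1}c)+2Ek-p\le p+\kappa\lambda^2p-2E|I|.$$

In particular, $E\|\hat\beta-\beta_0\|^2\le Cp$. By the hypothesis on $\beta_0$, at least $p/(2\kappa)$ indices have $E\hat\beta_j^2\le C$.

For such $j$, let $u_j=X_j^\top r^{(j)}$, where $r^{(j)}$ is the Lasso residual without column $j$. Then $j\in I$ exactly when $|u_j|\le\lambda$. The vector $r$ is the residual of that smaller Lasso for the response $Y-X_j\hat\beta_j$. Lasso residuals are projections onto a convex set, and so are 1-Lipschitz in the response. Hence $|u_j|\le\lambda+\kappa|\hat\beta_j|$ and $Eu_j^2\le C$.

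Given $X_{-j}^\top Y$, the variable $u_j$ is normal with variance $1/(\Sigma^{-1})_{jj}\in[1/\kappa,\kappa]$. Its conditional mean is at most $C$ in absolute value with probability at least $1/2$. Thus $\Pr(j\in I)\ge\lambda/C$, and

$$EL_\lambda\le p(1+\kappa\lambda^2-\lambda/C).$$

Take $\lambda$ to be a small constant. Since $L_\lambda^{1/2}$ is 1-Lipschitz in $\epsilon$ and $p>\ell^2$, Gaussian concentration completes the proof. ∎

*Proof of Corollary 2.* Use the notation of the proof of Theorem 2, and let $\bar a=\ell^5\sqrt\Delta$. For large $N$, $\bar a\ge a$, so (a) follows from (2).

For (b), the growth condition and (A.6) give

$$T(\lambda)-T(\lambda^*)\ge D(\lambda,\lambda^*)^2/C-C\ell^8.$$

Together with $t_1\le a(1+D_*)$, this yields $D_*\le Ca$. For $\lambda\in\hat{\mathcal C}$, (2) and $H(\hat\lambda_1)\le H(\lambda^*)$ give

$$T(\lambda)-T(\lambda^*)\le2\bar a\{1+D(\lambda,\lambda^*)+D_*\}.$$

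Hence $D(\lambda,\lambda^*)\le C\bar a$. The conclusions follow from (A.6) and Lemma A.6. ∎

### A.5 Lower Bounds

*Proof of Proposition 2.* Let $p=2m$. Take $\Sigma$ diagonal, with $m$ entries equal to $1$ and $m$ entries equal to $M^{-2}$. The variables $y_j=X_j^\top Y/\|X_j\|$ are independent $N(\theta_j,1)$, where $\theta_j=\|X_j\|\beta_{0j}$. The Lasso soft-thresholds them at $\lambda$ in the first block and at $M\lambda$ in the second. Put $\theta_j=0$ in the first block, and draw $\theta_j\sim N(0,\tau^2)$ independently in the second.

Let $\varrho_\tau(t)$ be the Bayes risk of soft thresholding at $t$ under the $N(0,\tau^2)$ prior. It is continuous in $(\tau,t)\in[0,2]\times[0,\infty]$, with $\varrho_\tau(0)=1$ and $\varrho_\tau(\infty)=\tau^2$. Choose $M\ge2$ so that $\varrho_\tau(t)\ge\tau^2-\varrho_0(1)/2$ for all $t\ge M$ and $\tau\le2$, and take $\kappa=M^2$. Put

$$\mathcal R_\tau(\lambda)=\varrho_0(\lambda)+\varrho_\tau(M\lambda).$$

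Then $\mathcal R_\tau(1)>\mathcal R_\tau(\infty)$, so $\lambda=1$ is never a minimizer. The continuous function

$$\tau\mapsto\min_{[0,1]}\mathcal R_\tau-\min_{[1,\infty]}\mathcal R_\tau$$

is positive at $\tau=0$ and negative at $\tau=2$. Fix a zero $\tau\in(0,2)$. Then $\mathcal R_\tau$ has two global minimizers $\lambda_1<1<\lambda_2\le\infty$.

Given $Y$, the means in the second block are independent $N(uy_j,u)$, where $u=\tau^2/(1+\tau^2)$. The posterior mean $\bar L_\lambda=E(L_\lambda\mid Y)$ is a sum of $m$ independent, identically distributed terms. Each term is a fixed linear combination of functions that are monotone in $\lambda$ and have square-integrable envelopes. Such families are VC classes, so

$$\sup_\lambda|\bar L_\lambda-m\mathcal R_\tau(\lambda)|=O_p(\sqrt m)$$

(van der Vaart and Wellner 1996, Theorem 2.14.1). By this bound and the law of large numbers, the following both hold with probability at least $1/2$ for large $m$:

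* $\bar L_{\lambda_i}\le\inf_\lambda\bar L_\lambda+C\sqrt m$ for $i=1,2$;
* the second-block fits at $\lambda_1$ and $\lambda_2$ are at least $\sqrt m/C$ apart.

On this event, the second-block fit at $\hat\lambda$ is at least $\sqrt m/(2C)$ from the fit at some $\lambda_i$. Given $Y$, the difference $L_{\hat\lambda}-L_{\lambda_i}$ is then normal, with mean at least $-C\sqrt m$ and standard deviation at least a constant multiple of $\sqrt m$. It exceeds $\sqrt p$ with probability bounded away from zero. The bound holds on average over the prior, and hence for some $\beta_0$. ∎

*Proof of Proposition 3.* Let $\nu=n-p$. Draw $\sigma^2$ uniformly from $\{1,\,1+1/(2\sqrt\nu)\}$, and then draw $\beta_0\sim N\{0,(2-\sigma^2)\Sigma^{-1}\}$. Let $P_X$ be the projection onto the column space of $X$. For both values of $\sigma$, the least-squares fit $f_0=P_XY$ is $N(0,2P_X)$, so the solution path carries no information about $\sigma$. The two marginal laws of $Y$ have Kullback–Leibler divergence at most $1/16$, and hence total variation distance at most $1/4$.

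Let $f=X\hat\beta(\lambda_-)$, so that $\|f-f_0\|\le w\sqrt{\kappa p}$. For $p\ge C$, the event

$$\mathcal G=\big\{\hat\beta(\lambda_+)=0,\quad1/2\le\hat\sigma\le2,\quad\sqrt p\le\|f\|\le2\sqrt p\big\}$$

has probability at least $3/4$ under both laws.

On $\mathcal G$, we have $\delta=\|f\|^2-2f^\top X\beta_0$. Given $(Y,\sigma)$,

$$X\beta_0\sim N\{(1-\sigma^2/2)f_0,\ \sigma^2(1-\sigma^2/2)P_X\}.$$

So $\delta$ is conditionally normal with standard deviation at least $\|f\|$. By the optimality conditions, $f^\top f_0\ge\|f\|^2$. The two conditional means therefore differ by

$$f^\top f_0/(2\sqrt\nu)\ge p/(2\sqrt\nu).$$

Whatever the value of $\hat\delta$, one of the two values of $\sigma$ thus gives

$$|\hat\delta-\delta|\ge\sqrt p+p/(4\sqrt\nu)\ge\sqrt{p\Delta}/4$$

with conditional probability at least $\Phi(-1)$, where $\Phi$ is the standard normal distribution function. The minimum of the two marginal densities has mass at least $1/2$ on $\mathcal G$. Hence this error occurs together with $\mathcal G$ with overall probability at least $\Phi(-1)/4$. On $\mathcal G$, we have $1+D(\lambda_-,\lambda_+)\le C\sqrt p$, and the result follows. ∎

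## References

Audibert J-Y (2007), "Progressive Mixture Rules Are Deviation Suboptimal," *Advances in Neural Information Processing Systems*, 20.

Bayati M, Erdogdu MA, and Montanari A (2013), "Estimating LASSO Risk and Noise Level," *Advances in Neural Information Processing Systems*, 26.

Bellec PC (2016), "Aggregation of Supports Along the Lasso Path," *Conference on Learning Theory*; arXiv:1602.03427.

Bellec PC (2023), "Out-of-Sample Error Estimation for M-Estimators With Convex Penalty," *Information and Inference*, 12, 2782–2817.

Bellec PC, and Yang D (2020), "The Cost-Free Nature of Optimally Tuning Tikhonov Regularizers and Other Ordered Smoothers," *International Conference on Machine Learning*; arXiv:1905.12517.

Bellec PC, and Zhang C-H (2021), "Second-Order Stein: SURE for SURE and Other Applications in High-Dimensional Inference," *The Annals of Statistics*, 49, 1864–1903.

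Davidson KR, and Szarek SJ (2001), "Local Operator Theory, Random Matrices and Banach Spaces," in *Handbook of the Geometry of Banach Spaces* (Vol. 1), Amsterdam: North-Holland, 317–366.

Donoho DL, and Johnstone IM (1995), "Adapting to Unknown Smoothness via Wavelet Shrinkage," *Journal of the American Statistical Association*, 90, 1200–1224.

Gaïffas S, and Lecué G (2011), "Hyper-Sparse Optimal Aggregation," *Journal of Machine Learning Research*, 12, 1813–1833.

Golub GH, Heath M, and Wahba G (1979), "Generalized Cross-Validation as a Method for Choosing a Good Ridge Parameter," *Technometrics*, 21, 215–223.

Halko N, Martinsson PG, and Tropp JA (2011), "Finding Structure With Randomness," *SIAM Review*, 53, 217–288.

Hall P, Marron JS, and Park BU (1992), "Smoothed Cross-Validation," *Probability Theory and Related Fields*, 92, 1–20.

Hu W, Laber EB, Barker C, and Stefanski LA (2019), "Assessing Tuning Parameter Selection Variability in Penalized Regression," *Technometrics*, 61, 154–164.

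Kneip A (1994), "Ordered Linear Smoothers," *The Annals of Statistics*, 22, 835–866.

Mallows CL (1973), "Some Comments on $C_p$," *Technometrics*, 15, 661–675.

Mendelson S (2019), "An Unrestricted Learning Procedure," *Journal of the ACM*, 66, Article 42.

Miolane L, and Montanari A (2021), "The Distribution of the Lasso: Uniform Control Over Sparse Balls and Adaptive Parameter Tuning," *The Annals of Statistics*, 49, 2313–2335.

Muirhead RJ (1982), *Aspects of Multivariate Statistical Theory*, New York: Wiley.

Müller H-G (1991), "Smooth Optimum Kernel Estimators Near Endpoints," *Biometrika*, 78, 521–530.

Stein CM (1981), "Estimation of the Mean of a Multivariate Normal Distribution," *The Annals of Statistics*, 9, 1135–1151.

Tibshirani R (1996), "Regression Shrinkage and Selection via the Lasso," *Journal of the Royal Statistical Society, Series B*, 58, 267–288.

Tibshirani RJ (2013), "The Lasso Problem and Uniqueness," *Electronic Journal of Statistics*, 7, 1456–1490.

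van der Vaart AW, and Wellner JA (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

Zhou Q (2014), "Monte Carlo Simulation for Lasso-Type Problems by Estimator Augmentation," *Journal of the American Statistical Association*, 109, 1495–1516.

Zou H, Hastie T, and Tibshirani R (2007), "On the 'Degrees of Freedom' of the Lasso," *The Annals of Statistics*, 35, 2173–2192.
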